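\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\emph{#1.} }{\hfill$\blacksquare$\par\smallskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\inte}{int}
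\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\LARGE\bf Limit cycles and their global continuation under\\ strict differential positivity on compact trapping sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a global theory of the stable limit cycles of strictly differentially positive flows on a compact trapping set, in any dimension and for any continuous cone field. Stable limit cycles correspond one to one to the conal homotopy classes of closed conal curves that contain only embedded curves and avoid the fixed points. The classes persist under every deformation through strictly differentially positive systems on the same trapping set. A stable limit cycle therefore continues along the whole deformation, as an attractor that always contains an invariant circle. Either this attractor is a limit cycle, or almost every trajectory in its basin converges to a fixed point. The only transition between the two regimes is the appearance of fixed points with a zero eigenvalue on a normally attracting circle. If the family is bounded in $C^2$ and Lipschitz in the parameter, the squared frequency is Lipschitz across the transition.
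\end{abstract}

\section{Introduction}

A flow is differentially positive when its linearization carries a field of cones into itself \cite{FS}. On a compact forward invariant set, \cite{Forni} gives a pointwise test for the strict form of this property and relates it to simple behaviors. If all conal curves leave the set, almost every trajectory tends to a fixed point \cite[Theorem 4]{Forni}. If the vector field has no zeros and lies inside the cones, there is an attracting periodic orbit \cite[Theorem 6]{Forni}. Neither hypothesis follows from the test, and two questions remain. What does the cone field itself say about oscillations? What can happen to an oscillation when parameters move by a large amount while the test continues to hold?

We answer both questions for strictly differentially positive flows on a compact trapping set. We group the closed conal curves into classes, two curves being equivalent if one can be deformed into the other through conal curves. A class is \emph{simple} if all its curves are embedded. There are finitely many simple classes, and the stable limit cycles correspond exactly to those that avoid the fixed points (Theorem \ref{thm:cycles}). The vector field enters this criterion only through its zero set.

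The classes do not change when the system is deformed through strictly differentially positive systems, even if the cone field changes along the way. As a result, a stable limit cycle has a continuation to \emph{every} parameter value (Theorem \ref{thm:global}). The continuation may acquire fixed points and grow into an attractor of full dimension. It still contains an invariant circle, its typical trajectories converge, and it collapses back to a single limit cycle when its fixed points disappear. Oscillations start and stop only through a possibly degenerate saddle-node on an invariant circle. In smooth families the frequency grows at most like a square root (Theorem \ref{thm:frequency}). This is the mechanism behind type~I excitability in neuron models \cite{Ermentrout}.

Earlier work covers parts of this picture. An obstruction to homoclinic orbits is given in \cite{FS}, the pendulum is discussed in \cite{Pendulum}, and the link with one-dimensional normally hyperbolic attractors is studied in \cite{FMS}. It is conjectured in \cite{FS} that typical limit sets are fixed points, limit cycles, or fixed points with connecting arcs. The results on this conjecture in \cite{NW,NWZ} assume global orderability, which excludes closed conal curves and hence stable limit cycles. For monotone Frenkel--Kontorova chains, where the cone is constant and there is a translation symmetry, the alternative between pinning and a unique sliding state is due to \cite{Middleton,BM}, and invariant ordered circles are constructed in \cite{Gole,QW}. Our Lemma \ref{lem:moving} uses a local form of the no-passing rule of \cite{Middleton}. Homotopy classes of closed timelike curves, with a boundedness condition close to ours, were used in \cite{Galloway} to find closed geodesics. The results below need no order, symmetry or angular coordinate.

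Section \ref{sec:dp} fixes the setting. Section \ref{sec:loops} introduces the classes and proves their persistence. Section \ref{sec:asymptotic} describes the behavior of a single system, and Section \ref{sec:bifurcations} that of a family. Section \ref{sec:example} applies the results to forced oscillator networks.

\section{Differential positivity}
\label{sec:dp}

\subsection{Trapping sets}

Let $\cX$ be a smooth $n$-dimensional manifold and let $\cC\subseteq\cX$ be compact. No statement below depends on the Riemannian metric. We therefore view $\cX$ as a closed submanifold of some $\R^m$, with the induced metric, and write $\Pi$ for the nearest point retraction onto $\cX$.

A \emph{cone field} assigns a closed, convex, pointed and solid cone $\cK(x)\subseteq T_x\cX$ to each $x\in\cC$. It is always continuous, in the sense that $\cK:=\bigcup_x\cK(x)$ is closed and $\inte\cK:=\bigcup_x\inte\cK(x)$ is open in $T\cX|_\cC$.

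For a system $\dot x=f(x)$ with flow $\psi_t$, let
$\Psi_t(x,v):=(\psi_t(x),\partial\psi_t(x)v)$
be the prolonged flow. Let $\cF$ be the set of $C^1$ vector fields for which $\cC$ is forward invariant. It is convex, by the Lie--Trotter product formula. Norms of vector fields are taken on a fixed compact neighborhood of $\cC$, and $\cF$ carries the $C^1$ topology.

We say that $f\in\cF$ is \emph{strictly differentially positive on the trapping set} $\cC$, with respect to $\cK$, if
\begin{equation}
\label{eq:pos}
\Psi_t\cK\subseteq\cK\qquad\forall t\ge0
\end{equation}
and, for some $T>0$,
\begin{equation}
\label{eq:strict}
\psi_t\cC\subseteq\inte\cC,\quad \Psi_t(\cK\setminus 0)\subseteq\inte\cK\qquad\forall t\ge T.
\end{equation}
The conditions on the cones follow from the definition in \cite{Forni}. The trapping condition $\psi_t\cC\subseteq\inte\cC$ is an additional assumption.

Let $\cS\subseteq\cF$ be the set of fields with this property for \emph{some} cone field. Condition \eqref{eq:strict} alone implies $f\in\cS$, since both conditions then hold for the cone field
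$\bigcap_{t\ge T}\Psi_t^{-1}\cK=\bigcap_{T\le t\le2T}\Psi_t^{-1}\cK$.

\subsection{The invariant hyperplane field}

The next lemma is standard Perron--Frobenius theory, see \cite{Birkhoff,Ruelle,FS}. We include the argument for the form that we need. The letter $c$ denotes positive constants that may change from line to line.

\begin{lemma}
\label{lem:pf}
Let $f\in\cF$ satisfy \eqref{eq:strict}. There are a continuous unit $1$-form $\alpha$ on $\cC$, positive functions $a_t$, and $\lambda>0$ such that $|v|\le c\,\alpha(v)$ on $\cK$ and, with $\cE:=\ker\alpha$,
\begin{equation}
\label{eq:dom}
\begin{gathered}
\psi_t^*\alpha=a_t\alpha,\qquad a_t\le\|\partial\psi_t\|\le c\,a_t,\\
\|\partial\psi_t|_\cE\|\le c\,e^{-\lambda t}a_t\qquad\forall t\ge0.
\end{gathered}
\end{equation}
Every compact set of vectors on which $\alpha>0$ is mapped into $\inte\cK$ by $\Psi_t$ for all large $t$. The unit vectors of $\bigcap_{t\ge T}\Psi_t\cK$ form a compact set $\cW$ with at most one vector over each point.
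\end{lemma}

\begin{pf}
Let $\cK^*$ be the dual cone field and put $\cD_t(x):=\partial\psi_t(x)^*\cK^*(\psi_t(x))$. Then $\cD_{t+s}\subseteq\cD_t$ for $s\ge T$. By compactness, $\cD_T(x)$ has uniformly bounded Hilbert diameter in $\cK^*(x)$. By Birkhoff's contraction theorem, $\cD_t(x)$ shrinks to a ray $\R_+\alpha(x)$, with angular diameter at most $ce^{-\lambda t}$. The form $\alpha$ is a uniform limit of continuous forms. It is positive on $\cK\setminus0$, and its ray is invariant.

Let $t\ge2T$ and let $\beta\in\cK^*(\psi_t(x))$ be a unit covector. The pullback of $\beta$ lies in $\cD_T(x)$, so its norm is comparable to its value on a unit vector of $\cK(x)$, which is at most $c\,a_t$. Its restriction to $\cE$ then has norm at most $ce^{-\lambda t}a_t$. Since the dual cones are uniformly solid, this gives \eqref{eq:dom}. If $\alpha(v)>0$, all these pullbacks are positive on $v$ for large $t$, locally uniformly in $v$. Finally, two vectors of $\cK(x)$ with $\alpha=1$ differ by a bounded vector of $\cE$, so \eqref{eq:dom} gives the claim on $\cW$.
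\end{pf}

The set $\cW$ is the graph of the Perron--Frobenius vector field of \cite{FS}. The hyperplane $\cE(x)$ consists of the vectors $v$ with $|\partial\psi_t(x)v|=o(\|\partial\psi_t(x)\|)$, so it does not depend on $\cK$.

Since $\partial\psi_t f=f\circ\psi_t$, the function $g:=\alpha(f)$ satisfies
\begin{equation}
\label{eq:g}
g\circ\psi_t=a_t\,g .
\end{equation}
Consider a nonconstant periodic orbit. If $g=0$ on it, \eqref{eq:dom} forces $a_t$ to grow exponentially, and the orbit has a multiplier larger than one. If $g\ne0$ on it, then $a_t$ is bounded and $\cE$ is exponentially contracted. The orbit is then hyperbolic and attracting, and $f$ or $-f$ lies in $\inte\cK$ along it. We call such an orbit a \emph{stable limit cycle}.

\section{Conal loops}
\label{sec:loops}

\subsection{Classes of loops}

A \emph{loop} is a closed $C^1$ immersed curve in $\inte\cC$, taken up to reparametrization and reversal. It may be multiply covered. The distance between two loops is the least $C^1$ distance between their constant speed parametrizations. A curve in $\inte\cC$ is \emph{conal} if, suitably oriented, it is tangent to $\inte\cK$.

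\begin{definition}
A \emph{class} $\cL$ is a connected component of the space of conal loops. Its \emph{region} $\cO(\cL)$ is the union of its loops. The class is
\begin{itemize}
\item \emph{bounded} if the lengths of its loops are bounded;
\item \emph{simple} if all its loops are embedded;
\item \emph{contractible} if every map from a sphere to $\cL$ is homotopic to a constant.
\end{itemize}
\end{definition}

These notions involve only $\cC$ and $\cK$. Nearby loops are joined by linear interpolation followed by $\Pi$. Hence classes are open and path connected, and regions are open.

\begin{example}
\label{ex:form}
Suppose that a smooth closed $1$-form is positive on $\cK\setminus0$. Its integral is constant on each class and is comparable to length. Every class is therefore bounded.
\end{example}

\begin{example}
\label{ex:strips}
On $\cC=[-\frac\pi2,2\pi N-\frac{3\pi}2]\times\mathbb{S}$, with coordinates $(r,\vartheta)$, take the cones
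\[
\delta\vartheta\ge0,\qquad 2\delta r+\cos(r)\,\delta\vartheta\ge0 .
\]
Conal curves cross each level with $\cos r\le0$ only upward. A conal loop thus lies in one of the $N$ strips $|r-2\pi j|<\frac\pi2$. In the coordinate $y=\int dr/\cos r$, being conal is the convex condition $dy/d\vartheta>-\frac12$. So there is one class for each strip and each positive winding number. There are $N$ simple classes, and their regions are the strips.

The system $\dot r=-\sin r$, $\dot\vartheta=u+r$ passes the test of \cite[Theorem 3]{Forni} for these cones. On the two edges of the cone, the derivatives of the active constraints are $\delta r>0$ and $(\sin^2r+\frac12\cos^2r)\,\delta\vartheta>0$.
\end{example}

\subsection{Persistence}

For $f\in\cS$, call a loop \emph{transversal} if it is nowhere tangent to $\cE$. This notion does not refer to a cone field.

\begin{lemma}
\label{lem:identify}
Let $f\in\cF$ satisfy \eqref{eq:pos} and \eqref{eq:strict}. There is a convex neighborhood $\cU$ of $f$ in $\cF$ on which \eqref{eq:strict} holds with the same $\cK$ and $T$. For $\tilde f\in\cU$ and any compact space $Z$, the inclusion of the conal loops into the transversal loops of $\tilde f$ induces a bijection on homotopy classes of maps from $Z$.
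\end{lemma}

\begin{pf}
Condition \eqref{eq:strict} for $t\in[T,2T]$ is open, and it implies \eqref{eq:strict} for all $t\ge T$. By Lemma \ref{lem:pf}, the flow $\tilde\psi_t$ preserves transversal loops and eventually makes any compact family of them conal. This proves surjectivity.

Injectivity follows in the same way, once we know that $\tilde\psi_t$, $t\ge T$, is homotopic to the identity as a self-map of the space of conal loops. To see this, first decrease $t$ to $T$. Then move $\tilde f$ to $f$ along a segment in $\cU$. Finally decrease the time to $0$, using \eqref{eq:pos}.
\end{pf}

Thus each component of the space of transversal loops of $\tilde f$ contains exactly one class. We denote the two by the same letter. The three properties of a class depend only on this component. For contractibility this is part of the lemma. For simplicity it holds because $\tilde\psi_t$ is injective. For boundedness, take two cone fields that satisfy \eqref{eq:strict} for $\tilde f$. A fixed $\tilde\psi_t$ sends the conal loops of one to conal loops of the other, and it changes lengths by a bounded factor.

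Let $f_\mu$, $\mu\in[0,1]$, be a continuous path in $\cS$. No relation is required between the cone fields at different values of $\mu$. A \emph{continuation} is a choice of a class $\cL_\mu$ of each $f_\mu$ such that every loop of $\cL_\mu$ belongs to $\cL_{\mu'}$ for all $\mu'$ close to $\mu$.

\begin{theorem}
\label{thm:classes}
Let $f\in\cS$.
\begin{enumerate}
\item[(i)] There are finitely many simple classes, and each of them is bounded.
\item[(ii)] The region of each class $\cL$ contains an asymptotically stable compact invariant set $\cA(\cL)$ that attracts the closure of the region. This attractor does not depend on the cone field.
\item[(iii)] Along a continuous path in $\cS$, each class has a unique continuation. Continuation is a bijection between classes, and it preserves boundedness, simplicity and contractibility. The attractors $\cA(\cL_\mu)$ vary upper semicontinuously.
\end{enumerate}
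\end{theorem}

For the proofs we fix $f$, $\cK$ and $\cU$ as in Lemma \ref{lem:identify}. After shrinking $\cU$, there is a compact set $\cQ\subseteq\inte\cK$ of unit vectors over $\inte\cC$ that contains the directions of $\tilde\Psi_t(\cK\setminus0)$ for all $\tilde f\in\cU$ and $t\ge T$. A curve is \emph{narrow} if its unit tangents lie in $\cQ$.

\begin{lemma}
\label{lem:tools}
\begin{enumerate}
\item[(a)] There is $\ell_0>0$ such that every conal loop is longer than $2\ell_0$.
\item[(b)] For each $\ell\in(0,\ell_0]$ there is $\delta(\ell)>0$ with the following property. Let $\gamma$ be a narrow unit speed curve on $[s-\ell,s+\ell]$, and let $y\in\cX$ satisfy $|y-\gamma(s)|\le\delta(\ell)$. Then $\gamma$ can be deformed so as to pass through $y$ at $s$. The deformation is fixed near the ends and goes through conal curves of speed at most $2$.
\item[(c)] Let $\cV\subseteq T\cX\setminus0$ be open with convex fibers, and let $\cQ'\subseteq\cV$ be compact. Consider all averages $(y,v)$, in $\R^m\times\R^m$, of elements of $\cQ'$ whose base points form a set of diameter at most $\rho$. For small $\rho$, the vectors $\partial\Pi(y)v$ lie in a compact subset of $\cV$.
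\item[(d)] Let a sequence of loops have lengths in a compact subset of $(0,\infty)$, and unit tangents that accumulate only on $\cW$. Then a subsequence converges to a loop tangent to $\cW$.
\end{enumerate}
\end{lemma}

\begin{pf}
(a) Near each point there is a smooth function $\tau$ with $d\tau(v)\ge|v|$ on $\cK$. A short loop lies in one such neighborhood, and $\tau$ cannot increase along all of it.

(b) Add to $\gamma$ a fixed bump function times a fraction of $y-\gamma(s)$, and apply $\Pi$. The change is uniformly $C^1$ small, and $\cQ$ is compact.

(c) These vectors form compact sets that decrease with $\rho$. Their intersection consists of averages within single fibers, and so it lies in $\cV$.

(d) By the Arzel\`a--Ascoli theorem, a subsequence of the constant speed parametrizations converges uniformly. Since $\cW$ is a compact graph, the derivatives converge uniformly once the lengths converge.
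\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:classes}]
(i) Put $\delta:=\delta(\ell_0)$. By compactness of $\cC$, there is $L_0$ such that every narrow loop longer than $L_0$ has two points that are $2\ell_0$ apart along the loop and $\delta$-close in $\cX$. Lemma \ref{lem:tools}(b) then gives a loop with a double point in the same class. Hence
\begin{equation}
\label{eq:length}
2\ell_0\le\len\gamma\le L_0
\end{equation}
for every narrow loop $\gamma$ of a simple class. The map $\psi_T$ sends conal loops to narrow loops of the same class and changes lengths by a bounded factor. So simple classes are bounded.

The constant speed narrow loops that satisfy \eqref{eq:length} form a totally bounded set in the uniform distance. By Lemma \ref{lem:tools}(c), linear interpolation followed by $\Pi$ joins any two uniformly close ones through conal loops. Hence they meet only finitely many classes.

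(ii) Let $\cR$ be the closure of $\cO(\cL)$. For $\tilde f\in\cU$ and $t\ge T$, the map $\tilde\psi_t$ sends the conal loops of $\cL$ to narrow loops of $\cL$. Every point of $\tilde\psi_t\cR$ is within $\delta$ of such a loop. Lemma \ref{lem:tools}(b) gives
\begin{equation}
\label{eq:trap}
\tilde\psi_t\cR\subseteq\cO(\cL)\qquad\forall t\ge T,\ \forall\tilde f\in\cU .
\end{equation}
Therefore $\bigcap_{t\ge T}\tilde\psi_t\cR$ is an asymptotically stable compact invariant set that attracts $\cR$. Its basin contains every transversal loop of $\cL$, because such a loop becomes conal under the flow. It is thus the largest compact invariant set in the union of these loops. This description does not involve $\cK$.

(iii) For $\tilde f\in\cU$, take the component of transversal loops that contains a given class of $\cK$. This choice is a continuation. Indeed, if $\tilde\psi_t\gamma$ is conal for some $t$, it remains conal and in the same class when $\tilde f$ is slightly perturbed. By Lemma \ref{lem:identify}, these local continuations are disjoint and exhaust all classes over $\cU$. Two continuations that agree at one parameter share a loop, so they agree nearby. The pairs $(f,\cL)$ thus form a covering space of $\cS$, and continuation is path lifting.

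The three properties are constant along the local continuations. Finally, given a neighborhood of $\cA(\cL)$, some $\psi_t\cR$ lies in it, and so does $\tilde\psi_t\cR$ for $\tilde f$ close to $f$.
\end{pf}

\section{Asymptotic behavior}
\label{sec:asymptotic}

\subsection{Stable attractors}

In this section $f$ is strictly differentially positive on the trapping set $\cC$ with respect to $\cK$. The first result replaces the sufficient condition of \cite[Theorem 6]{Forni} by a necessary and sufficient one.

\begin{theorem}
\label{thm:cycles}
The map that sends a stable limit cycle to its class is a bijection onto the set of simple classes whose region contains no fixed point. The limit cycle is the attractor of its class.
\end{theorem}

Two such systems with the same cone field and the same fixed points therefore have the same number of stable limit cycles, in the same isotopy classes. For the cones of Example \ref{ex:strips}, every such system has exactly one stable limit cycle in each strip where it has no zero, and no other.

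\begin{theorem}
\label{thm:typical}
Let $\cL$ be a bounded class. If $\cO(\cL)$ contains no fixed point, then $\cA(\cL)$ is a stable limit cycle. Otherwise, almost every trajectory in the basin of $\cA(\cL)$ converges to a fixed point.

Moreover, almost every trajectory in $\cC$ converges to a fixed point, converges to a stable limit cycle, or enters the region of an unbounded class.
\end{theorem}

The last alternative cannot be dropped. The suspension flow of the torus map $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$ is strictly differentially positive for cones around its unstable direction. It has neither fixed points nor stable limit cycles.

The regions depend only on the cone field, so they also constrain open systems.

\begin{corollary}
\label{cor:open}
Let $\dot x=f(x,u)$ be a $C^1$ system with a piecewise continuous input, whose transition maps leave $\cC$ and $\cK$ forward invariant. Then every region is forward invariant. Suppose also that the input is eventually equal to a constant $\bar u$, and that $f(\cdot,\bar u)$ satisfies \eqref{eq:strict} and has a stable limit cycle $\Gamma$. Then every trajectory that starts in the region of the class of $\Gamma$ converges to $\Gamma$.
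\end{corollary}

In particular, a transient input that preserves $\cC$ and $\cK$ cannot switch the oscillation off, whatever its size and duration.

\subsection{Proofs}

\begin{lemma}
\label{lem:moving}
If $g(x)\ne0$, the trajectory of $x$ converges to a fixed point or to a stable limit cycle.
\end{lemma}

\begin{pf}
Replacing $\cK$ by $-\cK$ if necessary, assume that $g(x)>0$. By Lemma \ref{lem:pf}, the trajectory is eventually a narrow curve. If it has finite length, it converges to a fixed point. Suppose that it has infinite length. We claim that $\omega(x)$ contains no fixed point.

Suppose that $p\in\omega(x)$ is fixed. Take a ball $B$ of radius $r$ around $p$ and a function $\tau$ on $B$ with $\tau(p)=0$ and $d\tau(v)\ge|v|$ on $\cK$. Choose $\ell\le\min(\ell_0,r/4)$ so that $|\tau|<r/2$ within distance $2\ell$ of $p$. The trajectory passes within $\delta(\ell)$ of $p$ at arbitrarily late times. By Lemma \ref{lem:tools}(b), there is a conal arc $\sigma$ of length at most $2\ell$ from a late point $y$ of the trajectory to $p$.

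The arcs $\psi_t\sigma$ are conal and end at $p$. As long as they stay in $B$, the function $\tau(\psi_t(y))$ increases, and
\[
\len(\psi_t\sigma)\le-\tau(\psi_t(y))\le-\tau(y)<r/2 .
\]
So they never leave $B$, and $\tau(\psi_t(y))\le0$ for all $t$. The trajectory of $y$ then has length at most $-\tau(y)$. This contradiction proves the claim.

On $\omega(x)$ we now have $f\in\cK\setminus0$, so $g$ is bounded away from zero there. By \eqref{eq:dom} and \eqref{eq:g}, $\cE$ is transverse to $f$ and uniformly contracted over $\omega(x)$. Thus $\omega(x)$ is a hyperbolic set without unstable directions. At a recurrent point of it, a sufficiently long and close return contracts a small transverse disc into itself. That point is therefore in the basin of an attracting periodic orbit. The basin is open and invariant, so it contains $x$.
\end{pf}

Orient transversal curves so that $\alpha$ is positive on them, and define
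\[
J(\gamma):=\int_\gamma\frac{\alpha}{|g|}\in(0,\infty].
\]
By \eqref{eq:dom} and \eqref{eq:g}, $J(\psi_t\gamma)=J(\gamma)$. Conal curves satisfy
\begin{equation}
\label{eq:J}
\len\gamma\le c\int_\gamma\alpha\le c\,\max_\cC|g|\;J(\gamma)
\end{equation}
whenever $J(\gamma)$ is finite. On a stable limit cycle, $J$ is the period.

\begin{lemma}
\label{lem:basin}
Let $\Gamma$ be a stable limit cycle with period $P$ and basin $\cB\subseteq\cC$, and let $\gamma$ be a transversal loop.
\begin{enumerate}
\item[(a)] If $\gamma$ meets $\cB$, and $J(\gamma)<\infty$ or $\sup_t\len(\psi_t\gamma)<\infty$, then $\gamma\subseteq\cB$.
\item[(b)] If $\gamma\subseteq\cB$, its class is that of the $k$-fold cover of $\Gamma$ for some $k\ge1$. All transversal loops of this class lie in $\cB$ and have $J=kP$. The class is bounded, and for $k=1$ it is simple and contractible.
\end{enumerate}
\end{lemma}

\begin{pf}
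(a) After applying the flow, we may assume that $\gamma$ is conal. Suppose that $\gamma([0,1))\subseteq\cB$ and $\gamma(1)\notin\cB$. Under either hypothesis, $J(\gamma|_{[0,1)})$ is finite. Indeed, for $s<1$ the images of $\gamma|_{[0,s]}$ approach $\Gamma$, so
\[
J(\gamma|_{[0,s]})\le\sup\nolimits_t\len(\psi_t\gamma)\big/\min\nolimits_\Gamma|g| .
\]
By \eqref{eq:J}, $\len(\psi_t\gamma|_{[s,1]})\le c\,J(\gamma|_{[s,1)})$ for all $t$, and the right side tends to zero as $s\to1$. So the trajectory of $\gamma(1)$ stays arbitrarily close to a trajectory that converges to $\Gamma$. It must then enter $\cB$, a contradiction.

(b) Over $\cB$, write a tangent vector as $v=(\alpha(v)/g)f+e$ with $e\in\cE$. By \eqref{eq:g}, $a_t$ is bounded on compact subsets of $\cB$, so $\partial\psi_te\to0$. Hence $\psi_t\gamma$ approaches $\Gamma$ together with its tangent lines. For large $t$ it is a $C^1$ small graph over the $k$-fold cover of $\Gamma$, for some $k\geq 1$. Shrinking the graph joins it to that cover, and $J(\gamma)=\lim J(\psi_t\gamma)=kP$. This deformation works uniformly for compact families of loops in $\cB$.

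The transversal loops in $\cB$ with $J=kP$ therefore form an open connected set. We show that this set is also closed among the transversal loops. Let $\gamma_*$ be a limit of such loops. By Fatou's lemma $J(\gamma_*)\le kP$, so $g\ne0$ almost everywhere on $\gamma_*$.

Suppose that $\gamma_*$ misses $\cB$. Basins are open and disjoint, so $\gamma_*$ misses the basin of every stable limit cycle. By Lemma \ref{lem:moving}, $g\circ\psi_t\to0$ almost everywhere on $\gamma_*$. Dominated convergence gives
\[
\int_{\psi_t\gamma_*}\alpha=\int_{\gamma_*}|g\circ\psi_t|\,\frac{\alpha}{|g|}\longrightarrow0 ,
\]
which contradicts \eqref{eq:J} and Lemma \ref{lem:tools}(a). So $\gamma_*$ meets $\cB$. By (a) it lies in $\cB$, where $J$ is continuous.

The set is thus a whole class, and it is bounded by \eqref{eq:J}. For $k=1$ the graphs are embedded, so the class is simple. The uniform deformation shows that it is contractible.
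\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:typical}]
[\textbf{(i)} a criterion]
Let $\cN\subseteq\cC$ be measurable, with
\begin{equation}
\label{eq:integral}
\sup_{k\in\mathbb{N}}\int_\cN a_k\,dx<\infty .
\end{equation}
Then $\sum_ke^{-\lambda k}a_k(x)<\infty$ for almost every $x\in\cN$. If such a point has $g(x)=0$, then $f(x)\in\cE(x)$, and by \eqref{eq:dom} its trajectory has finite length. If $g(x)\ne0$, Lemma \ref{lem:moving} applies. So almost every trajectory from $\cN$ converges to a fixed point or to a stable limit cycle.

[\textbf{(ii)} bounded classes]
Let $x$ lie on a conal loop of a bounded class $\cL$. In a chart, translate a short arc around $x$ by the vectors of a small transverse disc, using a cutoff along the loop. This gives conal loops $\gamma_y\in\cL$ whose arcs form a $C^1$ product neighborhood $\cN$ of $x$. We have $\int_{\gamma_y}a_k\alpha\le\len(\psi_k\gamma_y)$, which is bounded uniformly in $y$ and $k$. Fubini's theorem gives \eqref{eq:integral}. So the conclusion of (i) holds almost everywhere in $\cO(\cL)$.

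If some point of $\cO(\cL)$ converges to a stable limit cycle $\Gamma$, Lemma \ref{lem:basin} puts the whole region in the basin of $\Gamma$. Then $\cA(\cL)=\Gamma$, and the region contains no fixed point. Otherwise, almost every point of the region converges to a fixed point, which lies in $\cA(\cL)\subseteq\cO(\cL)$. The same holds in the basin $\bigcup_k\psi_k^{-1}\cO(\cL)$.

[\textbf{(iii)} points outside all regions]
Let $\gamma$ be a narrow unit speed arc, and let $I$ be the set of parameters $s$ for which $\gamma(s)$ lies in no region. We claim that the measure of $I$ is bounded independently of $\gamma$.

If the measure is large enough, compactness of $\cC$ gives $s_1<s_2<s_3$ in $I$ with $|\gamma(s_1)-\gamma(s_3)|\le\delta(\ell_0)$. They can be taken at least $2\ell_0$ away from each other and from the ends. Use Lemma \ref{lem:tools}(b) to move $\gamma(s_3)$ onto $\gamma(s_1)$. Then round the corner, which is possible because the cones are convex. The result is a conal loop through $\gamma(s_2)$, a contradiction.

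Now take a small coordinate box in $\inte\cC$ that is foliated by conal segments. Let $\cN$ be the set of its points that never enter a region. The claim, applied to the images of the segments, and Fubini's theorem give \eqref{eq:integral}. Every trajectory enters $\inte\cC$, so (i) and (ii) complete the proof.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:cycles}]
By Lemma \ref{lem:basin}(b), the class of a stable limit cycle $\Gamma$ is simple, and its region lies in the basin of $\Gamma$. So the region contains no fixed point and its attractor is $\Gamma$. In particular the map is injective.

Conversely, let $\cL$ be a simple class whose region contains no fixed point. It is bounded, so $\cA(\cL)$ is a stable limit cycle by Theorem \ref{thm:typical}. By Lemma \ref{lem:basin}(b), $\cL$ contains a $k$-fold cover of this cycle, and simplicity forces $k=1$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:open}]
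The transition maps and their differentials are open maps, so they preserve $\inte\cC$ and $\inte\cK$. They therefore deform each conal loop within its class. The last claim follows from Theorem \ref{thm:cycles}.
\end{pf}

\section{Bifurcations}
\label{sec:bifurcations}

\subsection{Global continuation}

Let $f_\mu$, $\mu\in[0,1]$, be a continuous path in $\cS$. No genericity is assumed.

\begin{theorem}
\label{thm:global}
Suppose that some member of the path has a stable limit cycle $\Gamma$. Let $\cL_\mu$ be the continuation of its class, and let $\cA_\mu:=\cA(\cL_\mu)$.
\begin{enumerate}
\item[(i)] For every $\mu$, either $\cA_\mu$ is a stable limit cycle, or it contains a fixed point and almost every trajectory in its basin converges to a fixed point.
\item[(ii)] For every $\mu$, $\cA_\mu$ contains an invariant embedded $C^1$ circle that is isotopic to $\Gamma$ in $\inte\cC$.
\item[(iii)] The set $M$ of parameters at which $\cA_\mu$ is a limit cycle is open. At a boundary point $\mu_*$ of $M$ in $[0,1]$, the whole attractor $\cA_{\mu_*}$ is a normally attracting $C^1$ circle. The vector field has at least one zero on this circle and never reverses direction along it. At each zero the linearization has a simple eigenvalue $0$, and its other eigenvalues have negative real part. For all $\mu$ near $\mu_*$, the attractor $\cA_\mu$ is a normally attracting circle.
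\end{enumerate}
\end{theorem}

By (iii), the onset of oscillation is always described by a scalar equation on a circle. Within $\cS$, a stable limit cycle undergoes no Hopf, fold, period-doubling or torus bifurcation. It cannot end in a homoclinic loop of a hyperbolic saddle, or in a blue sky catastrophe \cite{TS}. By (ii), a cycle in $\R^3$ that stops and later restarts does so with the same knot type.

Let $\nu(\mu)$ be the reciprocal of the period of $\cA_\mu$ for $\mu\in M$, and put $\nu(\mu):=0$ otherwise.

\begin{theorem}
\label{thm:frequency}
In the setting of Theorem \ref{thm:global}, $\nu$ is continuous. If the fields $f_\mu$ are bounded in $C^2$, then each parameter has a neighborhood on which, for some constant $L$,
\[
|\nu(\mu)^2-\nu(\mu')^2|\le L\,\|f_\mu-f_{\mu'}\|_{C^0}.
\]
\end{theorem}

The exponent $2$ cannot be lowered, since $\dot\vartheta=u-\sin\vartheta$ has frequency $\sqrt{u^2-1}/2\pi$ for $u\ge1$.

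The next corollary proves the conjecture of \cite{FS} on entire path components of $\cS$.

\begin{corollary}
\label{cor:components}
Suppose that all classes of $f_0$ are bounded, and let $N$ be the number of simple ones. Then, for every $\mu$, almost every trajectory of $f_\mu$ in $\cC$ converges to a fixed point or to one of at most $N$ stable limit cycles. The hypothesis holds if the cone field $\cK$ of $f_0$ satisfies one of the following conditions:
\begin{enumerate}
\item[(a)] every conal curve leaves $\cC$, in which case $N=0$;
\item[(b)] $f_0(x)\in\cK(x)\setminus\{0\}$ on $\cC$;
\item[(c)] a smooth closed $1$-form is positive on $\cK\setminus0$.
\end{enumerate}
\end{corollary}

Conditions (a) and (b) cover the hypotheses of \cite[Theorems 4 and 6]{Forni}. It is enough to check them at one parameter value.

\subsection{Proofs}

We use the following form of \cite[Theorem 4.1]{HPS}. Let a compact invariant $C^1$ submanifold of a $C^1$ flow have an invariant normal bundle that is uniformly contracted and dominated by the tangent bundle. This is what we mean by \emph{normally attracting}. Then the submanifold is asymptotically stable. It has a neighborhood in which the largest invariant set of every $C^1$ close flow is a nearby diffeomorphic normally attracting submanifold.

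\begin{lemma}
\label{lem:limit}
Let $\cL$ be a simple class of $f\in\cS$, and let $f_j\to f$ in $\cU$. Suppose that the attractor of $\cL$ for each $f_j$ is a stable limit cycle $\Gamma_j$. Then the attractor $\cA$ of $\cL$ for $f$ is a normally attracting circle along which $f$ never reverses direction. Moreover $t^{-1}\log a_t\to0$ uniformly on $\cA$.
\end{lemma}

\begin{pf}
[\textbf{(i)} the limit circle]
The loops $\Gamma_j$ are narrow and belong to $\cL$, so they satisfy \eqref{eq:length}. For every $t\ge T$, their unit tangents lie in the image of $\cK$ under the time $t$ prolonged flow of $f_j$. These tangents therefore accumulate only on $\cW$. By Lemma \ref{lem:tools}(d), a subsequence converges to a loop $\Gamma_*\in\cL$. This loop is invariant under $f$, and it is embedded because $\cL$ is simple.

For a suitable unit speed parametrization $\gamma$ of $\Gamma_*$, we have $f(\gamma(s))=\varphi(s)\gamma'(s)$ with $\varphi\ge0$. The function $\varphi$ is $C^1$, with
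\begin{equation}
\label{eq:speed}
\varphi'=\langle\nabla_{\gamma'}f,\gamma'\rangle .
\end{equation}
Where $f\ne0$, this follows by differentiating $|f\circ\gamma|$. At a zero, it follows from the difference quotient of $\langle f\circ\gamma,\gamma'\rangle$.

[\textbf{(ii)} normal attraction]
Tangent vectors to $\Gamma_*$ are multiplied by $\exp\int\varphi'\,dt$, and this factor is comparable to $a_t$. If $\varphi$ has no zero, the factor is bounded above and below. Otherwise no trajectory completes a turn. Since $\varphi\ge0$, the derivative $\varphi'$ vanishes at the zeros of $\varphi$. So $\varphi$ has a positive lower bound on each set $\{|\varphi'|\ge\varepsilon\}$, and trajectories spend a uniformly bounded time in that set.

In both cases $t^{-1}\log a_t\to0$ uniformly on $\Gamma_*$. By \eqref{eq:dom}, $\Gamma_*$ is normally attracting.

[\textbf{(iii)} the circle is the whole attractor]
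Take a smooth cutoff $\chi$ equal to $1$ near $\Gamma_*$, with compact support in $\inte\cC$ and in the basin of $\Gamma_*$. Put
\[
\hat f_j:=f+\chi\,(f_j-f).
\]
This field agrees with $f$ near the boundary of $\cC$. For large $j$ in the subsequence, it belongs to $\cU$ and has the stable limit cycle $\Gamma_j\in\cL$. By Theorem \ref{thm:cycles} and \eqref{eq:trap}, $\Gamma_j$ attracts all of $\cR$ under $\hat f_j$.

A trajectory of $f$ from $\cR$ that avoided the support of $\chi$ would also be a trajectory of $\hat f_j$, which is impossible. So $\cR$ lies in the basin of $\Gamma_*$, and $\cA=\Gamma_*$.
\end{pf}

\begin{lemma}
\label{lem:circle}
Every simple contractible class $\cL$ of $f\in\cS$ contains a loop that is invariant under the flow.
\end{lemma}

\begin{pf}
We use two facts. A metrizable topological Banach manifold whose homotopy groups all vanish is an absolute retract \cite{Palais}. A continuous map of an absolute retract into a compact subset of itself has a fixed point \cite{GD}.

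[\textbf{(i)} cones that contract at all times]
Let $c_0$ be the maximum of $|v|/\alpha(v)$ on $\cK\setminus0$. For $x\in\inte\cC$ and $\alpha(v)>0$, put
\begin{align*}
b(x,v)&:=\max\{|v|/\alpha(v)-c_0,\,0\}+\dist(x,\psi_T\cC),\\
V(x,v)&:=\sup\nolimits_{t\ge0}\,e^t\,b(\Psi_t(x,v)).
\end{align*}
By Lemma \ref{lem:pf}, $b\circ\Psi_t$ vanishes for large $t$, locally uniformly. So $V$ is continuous. It is homogeneous of degree zero in $v$, convex on each affine hyperplane $\{\alpha=1\}$, and satisfies $V\circ\Psi_t\le e^{-t}V$.

For small $\varepsilon>0$, the unit vectors with $V\le\varepsilon$ form a compact set. Put $\cV_t:=\Psi_t\{V<\varepsilon\}$. These sets are open, with convex conic fibers. For $s>0$, the unit vectors of $\cV_{t+s}$ lie in a compact subset of $\cV_t$. Every compact set on which $\alpha>0$ eventually flows into $\cV_0$, and $\cV_t\subseteq\cK$ for large $t$.

[\textbf{(ii)} a space of loops]
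Let $\cL^\circ$ be the set of transversal loops of $\cL$ that are tangent to $\cV_0$. A fixed $\psi_t$ makes all of them narrow, so by \eqref{eq:length} their lengths lie in a compact subset of $(0,\infty)$. They are embedded, and the loops near an embedded loop are the graphs of small $C^1$ sections of a tubular neighborhood. So $\cL^\circ$ is a metrizable topological Banach manifold.

The flow preserves $\cL^\circ$ and carries every compact family of transversal loops of $\cL$ into it. Since $\cL$ is contractible, every sphere in $\cL^\circ$ is null-homotopic in $\cL^\circ$. Thus $\cL^\circ$ is an absolute retract.

[\textbf{(iii)} approximate invariant loops]
Let $M_\rho$ be the following smoothing operator on loops. Parametrize by arclength, convolve with an even smooth probability kernel supported in $[-\rho,\rho]$, and apply $\Pi$. Fix $h>0$ and put $G_\rho:=M_\rho\circ\psi_h$.

By Lemma \ref{lem:tools}(c), the following holds for each $t\geq 0$ and all small $\rho$. If $\gamma$ is tangent to $\cV_t$, then the velocities of $G_\rho\gamma$ lie in a fixed compact subset of $\cV_{t+h/2}$. Letting the smoothing radius decrease to zero shows that $G_\rho\gamma$ is in the class of $\gamma$. The image of $\cL^\circ$ is also bounded in $C^2$. So $G_\rho$ maps $\cL^\circ$ continuously into a compact subset of itself, and it has a fixed point $\gamma_\rho$.

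[\textbf{(iv)} passage to the limit]
By induction on $k$, $\gamma_\rho$ is tangent to $\cV_{kh/2}$ once $\rho$ is small enough. Its unit tangents therefore accumulate only on $\cW$ as $\rho\to0$. The Hausdorff distance between $\gamma_\rho$ and $\psi_h\gamma_\rho$ is at most $2\rho$. Lemma \ref{lem:tools}(d) gives a loop of $\cL$ that is tangent to $\cW$ and invariant under $\psi_h$.

Take $h=2^{-j}$ and apply Lemma \ref{lem:tools}(d) again. The limit loop is invariant at all dyadic times, and hence at all times.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:global}]
By Lemma \ref{lem:basin}(b) and Theorem \ref{thm:classes}, each $\cL_\mu$ is simple, bounded and contractible. Theorem \ref{thm:typical} gives (i).

Lemma \ref{lem:circle} gives an invariant loop in $\cL_\mu$, which must lie in $\cA_\mu$. All loops of a simple class are isotopic, and the classes at nearby parameters share a loop. This proves (ii).

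By \eqref{eq:trap} and (i), the set $M$ is locally defined by the absence of zeros of $f_\mu$ in the compact set $\cR$. So it is open. Lemma \ref{lem:limit} applies at a boundary point, and the circle contains a fixed point because $\mu_*\notin M$. At such a point $a_t=1$, so \eqref{eq:dom} gives the claim on the eigenvalues. For nearby $\mu$, upper semicontinuity puts $\cA_\mu$ inside the persisting circle. This circle is an invariant subset of $\cR$, so it equals $\cA_\mu$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:frequency}]
Fix a member $f$ of the path and its class $\cL$. Define $\nu$ on all of $\cU$ through the attractor of $\cL$.

[\textbf{(i)} continuity]
Where $\nu>0$, it is continuous by the persistence of hyperbolic periodic orbits. Let $f_j\to\tilde f$ with $\nu(f_j)>0=\nu(\tilde f)$. By the proof of Lemma \ref{lem:limit}, the cycles $\Gamma_j$ converge to a circle that contains a fixed point of $\tilde f$. If a subsequence had bounded periods, it would shrink to that point. Hence $\nu(f_j)\to0$.

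[\textbf{(ii)} a curvature bound]
From now on we consider only fields in $\cU$ that obey the given $C^2$ bound. If $\nu$ vanishes near $f$, there is nothing to prove. Otherwise Lemma \ref{lem:limit} applies to $f$.

Every $2$-plane contains a line of $\cE$, so \eqref{eq:dom} gives $\|\Lambda^2\partial\psi_t\|\le ce^{-\lambda t}a_t^2$. Also $a_t\le c\,|\partial\psi_tv|$ for unit vectors $v\in\cK$. Since $t^{-1}\log a_t\to0$ on $\cA(\cL)$, there is a time $t$ such that
\begin{equation}
\label{eq:bunch}
\|\Lambda^2\partial\psi_t(x)\|<\tfrac12\,|\partial\psi_t(x)v|^3
\end{equation}
for all $x\in\cA(\cL)$ and all unit $v\in\cK(x)$. Shrink $\cU$, keeping it convex, so that \eqref{eq:bunch} holds for each of its fields on the corresponding attractor.

A diffeomorphism $F$ takes a curve with unit tangent $v$ and geodesic curvature $\kappa$ to a curve whose curvature is at most
\[
\frac{\|\Lambda^2\partial F\|}{|\partial F\,v|^3}\,\kappa+\frac{\|\nabla\partial F\|}{|\partial F\,v|^2}.
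\]
Apply this to the limit cycle $\tilde\Gamma$ of a field $\tilde f$, with $F=\tilde\psi_t$. By invariance, $\max\kappa\le\frac12\max\kappa+c$. So the curvature is uniformly bounded.

[\textbf{(iii)} the least speed]
By \eqref{eq:speed}, the speed $\varphi$ along $\tilde\Gamma$ has a uniformly bounded second derivative in arclength. Let $\varphi_0$ be its minimum and $P$ the period. Then
\[
P\ge\int_0^{\ell_0}\frac{ds}{\varphi_0+cs^2}.
\]
Since $\varphi_0$ is bounded above, this gives $\varphi_0^{-1}\le cP^2$. The cycle is narrow, and unit covectors of $\cK^*$ are uniformly positive on $\cQ$. Hence, with a uniform constant,
\begin{equation}
\label{eq:slow}
1/|\tilde g|\le cP^2\quad\text{on }\tilde\Gamma .
\end{equation}

[\textbf{(iv)} variation of the period]
Join two fields by the segment $f^r:=f^0+r(f^1-f^0)$, and put $\varepsilon:=\|f^1-f^0\|_{C^0}$. Suppose that $\nu(f^r)>0$, and let $r'$ be close to $r$. The cycle $\Gamma^{r'}$ is a loop of $\cL$. Lemma \ref{lem:basin}(b), applied to $f^r$, gives
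\[
P^r=\int_0^{P^{r'}}\Big|1+(r'-r)\,\frac{\alpha^r(f^1-f^0)}{g^r}\Big|\,dt ,
\]
where the integral is taken along $\Gamma^{r'}$. Letting $r'\to r$ and using \eqref{eq:slow}, we obtain $|dP^r/dr|\le c\,\varepsilon\,(P^r)^3$. So $|d(\nu^2)/dr|\le2c\,\varepsilon$ wherever $\nu>0$. Since $\nu$ is continuous along the segment, $|\nu(f^1)^2-\nu(f^0)^2|\le2c\,\varepsilon$.
\end{pf}

\begin{pf}[Proof of Corollary \ref{cor:components}]
The conclusion follows from Theorems \ref{thm:classes}, \ref{thm:cycles} and \ref{thm:typical}. Under (a) there are no conal loops. Under (b), Lemma \ref{lem:moving} partitions $\cC$ into the basins of the stable limit cycles. Every loop lies in one basin, so its class is bounded by Lemma \ref{lem:basin}(b). Case (c) is Example \ref{ex:form}.
\end{pf}

\section{Extended example: forced networks}
\label{sec:example}

Let $n\geq 2$ and $\mathbf{1}:=[1\ \dots\ 1]^T$. On $\cX=\R^n/2\pi\mathbb{Z}\mathbf{1}$, consider
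\begin{equation}
\label{eq:network}
\dot\vartheta_k=u+p_k(\vartheta_k)+\frac{\kappa}{n}\sum_{j=1}^nH(\vartheta_j-\vartheta_k),
\end{equation}
where $\kappa>0$ and the $p_k$ are arbitrary $2\pi$-periodic $C^2$ functions. The coupling $H$ is odd and $C^2$. On an interval $[0,r]$ it is concave and has positive derivative. Assume that
\[
\kappa H(r)>\Delta:=\max_{k,\vartheta}p_k(\vartheta)-\min_{k,\vartheta}p_k(\vartheta).
\]
The choice $H=\sin$, $r<\frac\pi2$, gives a forced Kuramoto model with heterogeneous frequencies. The choice $H(s)=s$ gives elastically coupled overdamped pendula. In that case the assumption holds for every $\kappa>0$, by taking $r$ large.

Let $\cC:=\{\max_{j,k}|\vartheta_j-\vartheta_k|\le r\}$. Concavity gives $H(s)+H(r-s)\ge H(r)$. So the difference of two extreme phases at distance $r$ has derivative at most $\Delta-\kappa H(r)<0$, and $\cC$ is trapping. The off-diagonal entries of the Jacobian are positive on $\cC$. By \cite[Example 3]{Forni}, the system is strictly differentially positive for the positive orthant.

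The translates of the circle $\R\mathbf{1}$ that lie in $\inte\cC$ form a connected family of conal loops, and they fill $\inte\cC$. Their class is simple, because the mean phase increases strictly, by a total of $2\pi$, along each of its loops. Its attractor attracts all of $\cC$. For large $u$ there is no fixed point, so Theorem \ref{thm:cycles} gives a limit cycle.

Theorems \ref{thm:global} and \ref{thm:frequency} now describe every value of $u$. If there is no fixed point in $\cC$, one limit cycle attracts all of $\cC$. Otherwise almost every trajectory in $\cC$ comes to rest. At every threshold, the attractor of the whole network is a normally attracting circle. The squared frequency is locally Lipschitz in $u$.

Away from the thresholds the attractor can be large. Take $H(s)=s$, $p_k=-a\sin$ with $a>\kappa$, and $u=0$. The Jacobian at $\pi\mathbf{1}$ is $aI-\kappa(I-\frac1n\mathbf{1}\mathbf{1}^T)$, which is positive definite. This fixed point is a source, so the attractor has nonempty interior. The continuation of Theorem \ref{thm:global} therefore extends beyond the range in which the attractor is a normally hyperbolic circle.

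The lift of \eqref{eq:network} to $\R^n$ is monotone, and the alternative between rest and rotation is of the kind known from \cite{Middleton,BM}. Theorem \ref{thm:global} also applies along any path in $\cS$ that starts at \eqref{eq:network}, whether or not a constant cone remains invariant.

\section{Conclusion}

On a compact trapping set, the stable limit cycles of a strictly differentially positive flow are determined, up to conal homotopy, by the cone field and the fixed points. Each of them persists as an attractor under every deformation that retains these hypotheses. It stops and restarts only through fixed points on a normally attracting circle. When all classes are bounded, almost every trajectory converges to a fixed point or a limit cycle, and this remains true under all such deformations. The behavior of typical trajectories in the regions of unbounded classes is not described by these results.

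\end{document}
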